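# A Short Proof of Consistency for Extremum Sieve Estimation in k-out-of-n Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This note gives a short, self-contained proof of Komarova's theorem that an extremum sieve estimator recovers component lifetime distributions from autopsy data in a $k$-out-of-$n$ system, $2\le k\le n$. As in that theorem, the lifetimes are independent and absolutely continuous with a common lower support point. The true and candidate densities share an integrable upper bound, and the sieves approximate the true distributions. The main step, identification, follows by applying the arithmetic–geometric mean inequality to the geometric mean of two candidate solutions. It needs no differential equation theory and no fixed-point argument. The proof gives almost sure uniform convergence up to the largest possible lifetime of the system, and it removes Komarova's integrability condition at the lower support point.

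**Keywords:** $k$-out-of-$n$ systems, autopsy data, identification, sieve estimation, geometric mean

## 1 Introduction

This note is concerned with estimating the lifetime distributions of $n$ independent components of a system that fails once fewer than $k$ of them work, where $2\le k\le n$. One observes the time of the failure and the set of components dead at that time. The case $k=n$ is the competing risks model. The case $k=2$ describes an ascending auction in which the price and the winner are recorded.

Komarova (2017) fits the distribution of these data by least squares over a sieve. Her main result, Theorem 3.5, is that the estimator is uniformly consistent up to the largest possible lifetime of the system. She assumes absolutely continuous lifetimes with a common lower support point, an integrability condition near that point, an integrable bound on the densities, and an approximation property of the sieves.

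The difficult part of the theorem is identification, which her paper obtains by appeal to the method of Komarova (2013). That method turns the model into a nonlinear system of differential equations, singular at the lower support point. It proves that a local solution is unique and then continues the solution along the support. Consistency is deduced afterwards from two lemmas of Newey and Powell (2003).

The proof given here replaces the analysis of that system with one observation. Suppose that two vectors of distribution functions, $F$ and $F^*$, generate the same data. Form a third system whose components have distribution functions $\sqrt{F_iF_i^*}$. By the arithmetic–geometric mean inequality, the density of its data is at least the true density almost everywhere. Its total mass is at most one, so the inequality must be an equality, and the conditions for equality give $F=F^*$.

This argument treats the whole time interval at once. It has no estimate at the singular point, no contraction or Gronwall inequality, and no continuation step. In particular, the integrability condition is never used. Beyond calculus for absolutely continuous functions, the rest of the proof needs only the Arzelà–Ascoli, Glivenko–Cantelli and Helly–Bray theorems.

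Section 2 describes the model and states the identification result. Section 3 defines the estimator, states the consistency theorem and shows that it contains Komarova's. Section 4 gives an example in which her integrability condition fails. The Appendix contains the proofs.

### Related literature

Identification from autopsy data goes back to Meilijson (1981). He assumes non-atomic lifetimes with the same essential infimum and supremum, and a rank condition on the incidence matrix of the system. He treats the model as an implicit equation for the distribution functions and gives a Newton–Kantorovich iteration for it. The linear algebra step in the proof below is a case of his rank condition. Nowik (1990) and Antoine, Doss and Hollander (1993) cover more systems under further restrictions on the distributions. For $k=2$ and densities bounded above and below, Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2022) obtain finite-sample guarantees for a different estimator, based on a fixed-point computation.

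The inequality used here expresses the concavity of the log-likelihood in $(\log F_1,\dots,\log F_n)$. Concavity in the logarithm of a distribution function is known for interval-censored data; see Lemma 1 of Chu, Ling and Yuan (2024). The comparison of total masses is the familiar reasoning behind the Hellinger affinity. I have not found these ideas used for identification from autopsy data. The compactness and continuity arguments in Proposition 3.1 are condensed from Komarova (2017). The final passage to a subsequence is the standard consistency argument for extremum estimators, in the tradition of Wald (1949).

## 2 Identifiability

Throughout, $2\le k\le n$. The lifetimes $X_1,\dots,X_n$ are independent, and their distribution functions satisfy

$$F_i^* \text{ is absolutely continuous},\qquad i=1,\dots,n, \tag{C1}$$

$$F_i^*(t_0)=0 \quad\text{and}\quad F_i^*(t)>0 \text{ for } t>t_0,\qquad i=1,\dots,n. \tag{C2}$$

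Write $t_i$ for the upper support point of $X_i$, and $T$ for the $(n-k+1)$-th smallest of $t_1,\dots,t_n$. The $t_i$ may differ, and the supports may have gaps. The lifetime $Z$ of the system is the $(n-k+1)$-th smallest of the $X_i$, so $Z\in[t_0,T]$ almost surely. We take $t_0$ and $T$ finite, which loses no generality (Remark 3.5).

Let $\mathcal A$ be the family of subsets of $\{1,\dots,n\}$ with $n-k+1$ elements. The *diagnostic set* $\{i:X_i\le Z\}$ belongs to $\mathcal A$ almost surely. The distribution of the data is described by $G^*=(G_A^*)_{A\in\mathcal A}$, where

$$G_A^*(t)=\Pr(Z\le t,\ \text{the diagnostic set is } A).$$

Let $\mathcal F$ be the set of vectors $F=(F_1,\dots,F_n)$ of absolutely continuous nondecreasing functions $[t_0,T]\to[0,1]$ that vanish at $t_0$. For $F\in\mathcal F$ and $A\in\mathcal A$, put

$$P_A^F=\prod_{i\in A}F_i,\qquad S_A^F=\prod_{j\notin A}(1-F_j),\qquad g_A^F=(P_A^F)'\,S_A^F .$$

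For $F=F^*$ we write $P_A^*$, $S_A^*$ and $g_A^*$. "Almost everywhere" (a.e.) refers to Lebesgue measure.

The diagnostic set is $A$ exactly when $\max_{i\in A}X_i<\min_{j\notin A}X_j$, and $Z$ then equals the maximum on the left. This maximum has distribution function $P_A^*$. The minimum is independent of it and has survival function $S_A^*$. Hence

$$G_A^*(t)=\int_{t_0}^t g_A^*(s)\,ds>0,\qquad t_0<t\le T. \tag{2.1}$$

The integral is positive because it is nondecreasing in $t$ and at least $P_A^*(t)S_A^*(t)$, which is positive just to the right of $t_0$.

The same calculation applies to any $F\in\mathcal F$, after the missing mass $1-F_i(T)$ of each component is spread uniformly over $(T,T+1)$. The integrals $\int_{t_0}^T g_A^F$, $A\in\mathcal A$, are therefore probabilities of disjoint events. For $F^*$ they add up to one, since $Z\le T$ almost surely. Thus

$$\sum_{A\in\mathcal A}\int_{t_0}^T g_A^F\ \le\ 1\ =\ \sum_{A\in\mathcal A}\int_{t_0}^T g_A^*,\qquad F\in\mathcal F. \tag{2.2}$$

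**Proposition 2.1.** *Assume (C1) and (C2). If $F\in\mathcal F$ satisfies $g_A^F\ge g_A^*$ a.e. on $[t_0,T]$ for every $A\in\mathcal A$, then $F=F^*$ on $[t_0,T]$.*

In particular, the distribution of the data determines $F^*$ on $[t_0,T]$. The proof, like those of the results in the next section, is given in the Appendix.

## 3 Sieve estimation

For bounded vector functions on $[t_0,T]$, let $d(U,V)=\sup_t|U(t)-V(t)|$, where $|\cdot|$ is the Euclidean norm.

### 3.1 Operator B

Define $B$ on $\mathcal F$ by

$$B(F)_A(t)=\int_{t_0}^t g_A^F(s)\,ds,\qquad A\in\mathcal A,$$

so that $B(F^*)=G^*$. Fix an absolutely continuous nondecreasing function $\phi$ on $[t_0,T]$ and set

$$\mathcal F_\phi=\{F\in\mathcal F:\ F_i'\le\phi'\text{ a.e.},\ i=1,\dots,n\}.$$

**Proposition 3.1.** *In the metric $d$, the set $\mathcal F_\phi$ is compact and $B$ is continuous on $\mathcal F$.*

### 3.2 Estimator

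Let $\mu$ be the law of $Z$, which has density $\sum_A g_A^*$. The population objective is

$$Q(F)=\int|G^*-B(F)|^2\,d\mu .$$

**Lemma 3.2.** *Assume (C1) and (C2), and let $F\in\mathcal F$. Then $Q(F)=0$ if and only if $F=F^*$ on $[t_0,T]$.*

Let $(z_q,a_q)$, $q=1,2,\dots$, be independent observations of the system's lifetime and diagnostic set. Write $\mu_N$ for the empirical law of $z_1,\dots,z_N$, and put

$$\widehat G_{N,A}(t)=\frac1N\sum_{q=1}^N 1(z_q\le t,\ a_q=A),\qquad \widehat Q_N(F)=\int|\widehat G_N-B(F)|^2\,d\mu_N .$$

The sieves are nonrandom, nonempty closed sets $K_N\subset\mathcal F_\phi$. The estimator is any

$$\widehat F_N\in\operatorname*{argmin}_{F\in K_N}\widehat Q_N(F).$$

A minimizer exists by Proposition 3.1.

**Theorem 3.3.** *Let $2\le k\le n$, and let the lifetimes be independent and satisfy (C1) and (C2). Suppose that $F^*\in\mathcal F_\phi$ and that the sieves $K_N\subset\mathcal F_\phi$ satisfy*

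$$\inf_{F\in K_N}d(F,F^*)\to0\quad\text{as }N\to\infty. \tag{3.1}$$

*Then, with probability one, $d(\widehat F_N,F^*)\to0$ for every choice of minimizers. In particular, $d(\widehat F_N,F^*)\xrightarrow{p}0$ for every measurable choice.*

**Remark 3.4.** Theorem 3.5 of Komarova (2017) is a special case. Her parameter set $\Lambda_\phi$, which is assumed to contain $F^*$, consists of members of $\mathcal F_\phi$ that are positive on $(t_0,T]$ and for which

$$\Big(\sum_{C\in\mathcal A}\frac1{P_C^F}\Big)\,(P_A^F)'\,\sum_{j\notin A}F_j\quad\text{is integrable near } t_0\text{ for every }A\in\mathcal A. \tag{3.2}$$

Her estimator minimizes the same $\widehat Q_N$ over the closure $\overline\Sigma_{r(N)}$ of a finite-dimensional subset of $\Lambda_\phi$. Since $\mathcal F_\phi$ is closed, we may take $K_N=\overline\Sigma_{r(N)}$. She assumes that these sets approximate every element of $\overline\Lambda_\phi$. Applied to $F^*$, this gives (3.1), because the distance in (3.1) is nonrandom.

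**Remark 3.5.** If $t_0$ or $T$ is infinite and $\phi'$ is integrable, replace time $t$ by $\arctan t$. This preserves (C1), (C2), the diagnostic sets, the metric and both objectives. It also preserves the density bound, with $\phi\circ\tan$ in place of $\phi$. The theorem therefore covers unbounded intervals as well.

## 4 Example

Take a 2-out-of-3 system with lifetimes in $[0,1]$ and

$$F_1^*(t)=F_2^*(t)=t,\qquad F_3^*(t)=e^{1-1/t},\qquad 0<t\le 1 .$$

For $A=\{2,3\}$, the function in (3.2) is at least $F_1^*(P_A^*)'/P_A^*=1+1/t$, so (3.2) fails. All three densities are below 2, so $F^*\in\mathcal F_\phi$ for $\phi(t)=2t$.

Let $r=r(N)\to\infty$, and let $K_N$ consist of the triples of Bernstein polynomials

$$F_i(t)=\sum_{l=0}^r\alpha_l^i\binom rl t^l(1-t)^{r-l},\qquad \alpha_0^i=0,\quad \alpha_r^i=1,\quad 0\le\alpha_{l+1}^i-\alpha_l^i\le\frac2r .$$

Each $F_i'(t)$ is a convex combination of the numbers $r(\alpha_{l+1}^i-\alpha_l^i)$, so $K_N\subset\mathcal F_\phi$. The coefficients $\alpha_l^i=F_i^*(l/r)$ meet the constraints, and the resulting polynomials converge uniformly to $F_i^*$ by Bernstein's approximation theorem. Hence (3.1) holds, and the estimator converges uniformly to $F^*$ almost surely.

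## 5 Appendix

**Proof of Proposition 2.1.** For $t>t_0$, the hypothesis and (2.1) give

$$P_A^F(t)\ge\int_{t_0}^t g_A^F\ge G_A^*(t)>0 .$$

So every $F_i$ is positive on $(t_0,T]$. Put

$$H_i=\sqrt{F_iF_i^*},\qquad x_i=\big(\log (F_i/F_i^*)\big)' .$$

Each $H_i$ is continuous and nondecreasing, and is absolutely continuous on $[s,T]$ for every $s>t_0$. It is therefore absolutely continuous on $[t_0,T]$, and $H\in\mathcal F$.

*The inequality.* By the arithmetic–geometric mean inequality,

$$(P_A^H)'=\frac{(P_A^F)'P_A^*+P_A^F(P_A^*)'}{2\sqrt{P_A^FP_A^*}}\ \ge\ \sqrt{(P_A^F)'(P_A^*)'}\quad\text{a.e.} \tag{5.1}$$

Equality holds exactly when the two terms in the numerator agree, that is, when $\sum_{i\in A}x_i=0$. Also,

$$1-H_j\ \ge\ \sqrt{(1-F_j)(1-F_j^*)}, \tag{5.2}$$

with equality exactly when $F_j=F_j^*$, because the squares of the two sides differ by $(\sqrt{F_j}-\sqrt{F_j^*})^2$. Applying (5.1), (5.2) and the hypothesis in turn gives

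$$g_A^H\ \ge\ \sqrt{(P_A^F)'(P_A^*)'}\;S_A^H\ \ge\ \sqrt{g_A^F\,g_A^*}\ \ge\ g_A^*\quad\text{a.e.} \tag{5.3}$$

Integrate over $[t_0,T]$, sum over $A$, and compare with (2.2) for $H$. It follows that all the inequalities in (5.3) are equalities a.e. Call $t\in(t_0,T)$ *regular* if all $F_i$ and $F_i^*$ are differentiable at $t$ and these equalities hold at $t$ for every $A$. Almost every $t$ is regular.

*The first equality makes each $F_i/F_i^*$ constant.* Fix a regular $t$ and let $D=\{i:H_i(t)=1\}$. If $i\in D$, then $F_i$ and $F_i^*$ both attain their maximum value 1 at $t$. This gives $x_i(t)=0$ and $t_i\le t<T$. By the definition of $T$, then, $|D|\le n-k$.

If $A\supset D$, then $S_A^H(t)>0$, so the first equality in (5.3) forces equality in (5.1). Thus

$$\sum_{i\in A\setminus D}x_i(t)=0\qquad\text{whenever } D\subset A\in\mathcal A. \tag{5.4}$$

Take distinct $i,j\notin D$. Since $|D|<n-k+1<n$, some $A\in\mathcal A$ contains $D\cup\{i\}$ and omits $j$. Replacing $i$ by $j$ in this set and subtracting the two instances of (5.4) gives $x_i(t)=x_j(t)$. The sum in (5.4) is therefore a nonempty sum of equal terms, and they all vanish.

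Hence $x_i=0$ a.e. for every $i$. As $\log(F_i/F_i^*)$ is absolutely continuous on compact subintervals of $(t_0,T]$, we obtain $F_i=c_iF_i^*$ on $[t_0,T]$ for constants $c_i$.

*The second equality makes the constants equal to one.* Given $j$, choose $A\in\mathcal A$ with $j\notin A$, which is possible because $k\ge2$. By (2.1), there is a regular $t$ with $g_A^*(t)>0$. At this point the second equality in (5.3) gives $S_A^H=\sqrt{S_A^FS_A^*}>0$. So (5.2) is an equality at $t$ for every index outside $A$. In particular $F_j(t)=F_j^*(t)>0$, and $c_j=1$. ∎

**Proof of Proposition 3.1.** A vector $F$ belongs to $\mathcal F_\phi$ exactly when, for every $i$,

$$F_i(t_0)=0,\qquad F_i(T)\le1,\qquad 0\le F_i(t)-F_i(s)\le\phi(t)-\phi(s)\quad\text{for } s\le t .$$

These conditions define a closed, bounded, equicontinuous set, which is compact by the Arzelà–Ascoli theorem.

For continuity, fix $A$ and $F,\widetilde F\in\mathcal F$, and write $P,S,\widetilde P,\widetilde S$ for the corresponding products. Integration by parts gives

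$$B(F)_A(t)-B(\widetilde F)_A(t)=\int_{t_0}^t(S-\widetilde S)P'+(P-\widetilde P)(t)\,\widetilde S(t)+\int_{t_0}^t(P-\widetilde P)(-\widetilde S').$$

The weights $P'$, $\widetilde S(t)$ and $-\widetilde S'$ are nonnegative, with $\int_{t_0}^tP'\le1$ and $\widetilde S(t)+\int_{t_0}^t(-\widetilde S')=1$. The absolute value of the left side is therefore at most

$$\sup|S-\widetilde S|+\sup|P-\widetilde P|\ \le\ \sum_{i=1}^n\sup|F_i-\widetilde F_i|\ \le\ n\,d(F,\widetilde F),$$

where we used that all factors of the products lie in $[0,1]$. ∎

**Proof of Lemma 3.2.** Since $B(F^*)=G^*$, we have $Q(F^*)=0$. Conversely, let $Q(F)=0$, fix $A$, and put $\Delta=B(F)_A-G_A^*$. The density of $\mu$ is at least $g_A^*$, so $\Delta=0$ a.e. on $\{g_A^*>0\}$.

The isolated zeros of $\Delta$ are countable, and at any other zero the derivative of $\Delta$ vanishes if it exists. Hence $g_A^F-g_A^*=\Delta'=0$ a.e. on $\{g_A^*>0\}$. Almost everywhere else, $g_A^F\ge0=g_A^*$. Proposition 2.1 now gives $F=F^*$. ∎

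**Proof of Theorem 3.3.** For each $A$, apply the Glivenko–Cantelli theorem to the variables that equal $z_q$ when $a_q=A$ and $T+1$ otherwise. This shows that $d(\widehat G_N,G^*)\to0$ with probability one. Fix a sample sequence with this property. Summing over $A$ shows that the distribution function of $\mu_N$ converges to that of $\mu$. By the Helly–Bray theorem, $\int f\,d\mu_N\to\int f\,d\mu$ for every continuous $f$ on $[t_0,T]$.

If $F^{(N)}\to F$ in $\mathcal F_\phi$, then by Proposition 3.1 the function $|\widehat G_N-B(F^{(N)})|^2$ converges uniformly to the continuous function $|G^*-B(F)|^2$. Consequently

$$\widehat Q_N(F^{(N)})\to Q(F), \tag{5.5}$$

and the same implication holds along any subsequence.

By (3.1), there are $\widetilde F_N\in K_N$ with $\widetilde F_N\to F^*$. Let $F\in\mathcal F_\phi$ be the limit of any convergent subsequence of $\widehat F_N$. Along that subsequence, (5.5) and the definition of $\widehat F_N$ give

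$$0\le Q(F)=\lim\widehat Q_N(\widehat F_N)\le\lim\widehat Q_N(\widetilde F_N)=Q(F^*)=0 .$$

By Lemma 3.2, $F=F^*$. The sequence $\widehat F_N$ lies in the compact set $\mathcal F_\phi$ and has $F^*$ as its only limit point, so it converges to $F^*$. ∎
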